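# ATTRACTING NONSTATIONARY POINTS OF THE PARALLEL VARIABLE METRIC ALGORITHM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

With $d$ processors and $d$ variables, Straeter's parallel variable metric algorithm makes $d$ rank-one corrections from gradient differences along fixed probes and then minimizes exactly along a line. It is shown here that the algorithm can converge to a wrong point however short the probes are, and that no specially constructed objective is needed. Take a generic smooth strongly convex function of two or three variables, any sufficiently low level set, and sufficiently short coordinate probes of equal length. Then the iterates converge to nonstationary points arbitrarily near that level set from open sets of initial data (starting point and positive definite starting metric). In every higher dimension the same is true for an open set of ratios of the probe lengths, depending on the function. With equal lengths and $d\ge4$, a generic function either fails in this way or has nonconvergent metrics on every infinite run that approaches the minimizer without a zero denominator. The proofs rest on a symplectic linearization of one cycle. An attracting nonstationary point is also exhibited for Rosenbrock's function with the original probe length.

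## INTRODUCTION

The parallel variable metric (PVM) algorithm (ref. 1) minimizes a strongly convex quadratic in one cycle when no denominator vanishes. For other convex functions, reference 1 proves convergence assuming that the metrics stay uniformly positive definite. It leaves that assumption unverified, and it conjectures that the metrics approach the inverse Hessian as the probes are shortened. Related parallel methods were developed by van Laarhoven (ref. 2) and by Byrd, Schnabel, and Shultz (ref. 3).

Known results suggest that short probes should suffice. With exact line searches, the serial rank-one method produces the Davidon-Fletcher-Powell (DFP) iterates unless it breaks down, and these converge on strongly convex functions (refs. 4 and 5). With exact Hessian-vector products, a full block of rank-one corrections gives Newton's method (ref. 6). For inexact data, Conn, Gould, and Toint (ref. 7) and Arguillère (ref. 8) bound the error of the matrix by a multiple of the error of the data, with a factor that depends on a lower bound for the normalized denominators. Failures of the serial methods are known for constructed objectives that are nonconvex (ref. 9) or nonsmooth (ref. 10), and for DFP with inexact searches on a constructed strongly convex function (ref. 11).

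This paper asks where the PVM algorithm can come to rest on an ordinary strongly convex function. The following results are obtained. (1) At a point where the difference Jacobian is asymmetric in every off-diagonal position, the cycle of corrections is an invertible linear symplectic map, whose eigenvalues are given by an explicit polynomial. (2) For generic functions and all sufficiently short probes, the algorithm converges to nonstationary points from open sets of initial data. For $d\le3$ the probes may have equal length; for $d\ge4$ their ratios must lie in a certain nonempty open set (theorem 7). On these runs the error of the limiting metric does not tend to zero with the probe length. (3) For equal short probes and generic functions, the only alternative is that the metrics converge on no regular run tending to the minimizer. This alternative first occurs at $d=4$ (theorem 8 and its corollary).

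In contrast with references 9 to 11, result (2) applies to an objective that is given in advance, smooth, and strongly convex, with exact searches. It is well known that asymmetric secant data cannot all be matched by a symmetric matrix (ref. 12); the subject here is what repeated attempts to match them do. The facts used from linear symplectic geometry are standard (ref. 13, ch. 2).

## SYMBOLS

| | |
|---|---|
| $A,\ g$ | Hessian and gradient of the objective $J$ |
| $D_\tau$ | derivative with respect to $x$ in the direction $\tau$ |
| $d,\ m$ | number of variables, and $m=\lfloor d/2\rfloor$ |
| $e_i$ | $i$th coordinate vector |
| $h,\ c_i$ | probe scale and relative probe lengths |
| $K,\ N$ | $Y-Y^T$ and its strictly upper triangular part |
| $L(V)$ | graph of the symmetric matrix $V$ |
| $V^{(n)},\ x^n$ | $n$th metric and $n$th iterate |
| $\tilde x$ | minimizer of $J$ |
| $Y,\ y_i$ | difference Jacobian and its columns |
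| $\Delta_K(\lambda)$ | $\det(N-\lambda N^T)$ |
| $\Phi$ | symplectic map representing a cycle |
| $\Omega$ | limit of $K/h$ as $h\to0$ |

## THE ALGORITHM AND ITS TRAPS

Let $J$ be infinitely differentiable and strongly convex on $\mathbb R^d$, where $d\ge2$. The degree of parallelism is $d$, and the probes are $\sigma_i=hc_ie_i$ with $h\ne0$ and $c_i>0$. The algorithm is invariant under linear changes of variables, so $c_i=1$ is assumed except in theorem 7. Given $x^1$ and a positive definite $V^{(0)}$, cycle $n$ is as follows.

Step 1. At $x=x^n$, compute $y_i=[g(x+he_i)-g(x)]/h$ for $i=1,\dots,d$.

Step 2. Starting from $V=V^{(n-1)}$, make the corrections

$$V\leftarrow V-\frac{r_ir_i^T}{r_i^Ty_i},\qquad r_i=Vy_i-e_i\qquad(i=1,\dots,d)\tag{1}$$

and call the result $V^{(n)}$. Dividing each secant pair of reference 1 by $h$, as is done here, does not alter the correction.

Step 3. Set $x^{n+1}=x^n-\alpha_nV^{(n)}g(x^n)$, where the real number $\alpha_n$ minimizes $J$ on this line.

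A run is *regular* if it never reaches $\tilde x$ and no denominator in equation (1) is zero. A point $x_0\ne\tilde x$ is a *trap* if, for every neighborhood of $x_0$, there is a nonempty open set of initial data $(x^1,V^{(0)})$, with $V^{(0)}$ positive definite, from which the run is regular, $J(x^n)$ decreases strictly, $V^{(n)}$ converges, and $x^n$ converges to a point of that neighborhood.

A statement holds for *generic* $J$ if it holds whenever a certain nonzero polynomial in the second and third derivatives at $\tilde x$ does not vanish. The polynomial depends only on $d$.

Let $Y=[y_1,\dots,y_d]$ and $K=Y-Y^T=N-N^T$. By Taylor's theorem, uniformly on compact sets,

$$Y=A+O(h),\qquad D_\tau Y=D_\tau A+O(h|\tau|),\qquad K/h=\Omega+O(h)\tag{2}$$

where $\Omega_{ij}=\tfrac12(J_{ijj}-J_{iij})$ and subscripts on $J$ denote partial derivatives.

A skew matrix $K$ is *full* if all its off-diagonal entries are nonzero. It is *admissible* if it is full and $\Delta_K$ has no zero on the unit circle, except for a simple zero at 1 when $d$ is odd. That zero is unavoidable because $\Delta_K(1)=\det K$. Admissibility is an open condition, and it is preserved by nonzero scalar multiples and nonsingular diagonal congruences. Every full matrix is admissible when $d\le3$, since

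$$\Delta_K=K_{12}^2\lambda\quad(d=2),\qquad \Delta_K=K_{12}K_{13}K_{23}\,\lambda(\lambda-1)\quad(d=3)\tag{3}$$

## PROPERTIES OF ONE CYCLE

In this section $x$ is fixed. Theorems 1 to 3 hold for an arbitrary matrix $Y$. For $a\in\mathbb R^d$ define

$$\rho_a=VY^Ta-a$$

The first result extends the hereditary property of the rank-one formula (ref. 1, theorem 4) to asymmetric data. The inherited relations involve the transpose of $Y$.

**Theorem 1:** Correction $i$ changes $\rho_a$ and $(Y^Ta)^T\rho_b$ by

$$-\frac{y_i^T\rho_a}{r_i^Ty_i}\,r_i\qquad\text{and}\qquad-\frac{(y_i^T\rho_a)(y_i^T\rho_b)}{r_i^Ty_i}$$

respectively. In particular, it preserves the relation $\rho_a=0$.

**Proof:** Substitute $r_i^TY^Ta=y_i^TVY^Ta-y_i^Ta=y_i^T\rho_a$ in equation (1). ∎

Suppose that $Y$ is nonsingular and $g^TY^{-T}Ke_d\ne0$. Define

$$t=-\frac{g^TY^{-T}g}{g^TY^{-T}Ke_d},\qquad \tau=Y^{-T}(g+tKe_d),\qquad s=\tau+te_d,\qquad w=g+ty_d\tag{4}$$

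Direct substitution gives

$$g^T\tau=0,\qquad y_d^T\tau=e_d^Tg,\qquad Y^Ts=w\tag{5}$$

Moreover $Ks\ne0$. Otherwise $w=Ys$, so $g=Y\tau$ and $g^TY^{-T}Ke_d=\tau^TKe_d=s^TKe_d=0$.

**Corollary:** If $\rho_s=0$ before a cycle with nonzero denominators, then $\rho_s=0$ and $Vg=\tau$ after it, and step 3 does not move $x$.

**Proof:** After the cycle $Vw=s$ and $Vy_d=e_d$. Hence $Vg=\tau$, which is orthogonal to $g$. ∎

To decide whether such states attract others, the whole cycle must be described. Give $\mathbb R^d\times\mathbb R^d$ the symplectic form $\omega((a,b),(a',b'))=a^Tb'-b^Ta'$, and let $\perp$ refer to $\omega$. A subspace is isotropic if $\omega$ vanishes on it, and Lagrangian if it is maximal with this property. The graph $L(V)=\{(Vb,b)\}$ of a symmetric matrix is Lagrangian. Put $v_i=(e_i,y_i)$, and let $W$ be the span of these vectors. Then

$$\omega(v_i,v_j)=K_{ij},\qquad W=\{(b,Yb)\},\qquad W^\perp=\{(a,Y^Ta)\}$$

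In these coordinates $\omega$ is given by $K$ on $W$ and by $-K$ on $W^\perp$. For a Lagrangian $L$, define the Lagrangian $R_iL=(L\cap v_i^\perp)+\mathbb Rv_i$.

**Theorem 2:** Let $r_i\ne0$. Then $R_iL(V)$ is a graph $L(V')$ if and only if $r_i^Ty_i\neq0$, and $V'$ is then the corrected metric.

**Proof:** One has $\omega(v_i,(Vb,b))=-r_i^Tb$. If $r_i^Ty_i\ne0$, the corrected metric agrees with $V$ on the hyperplane $r_i^Tb=0$ and sends $y_i$ to $e_i$, so its graph is $R_iL(V)$. If $r_i^Ty_i=0$, then $R_iL(V)$ contains $(Vy_i,y_i)-v_i=(r_i,0)$ and is not a graph. ∎

Now let $K$ be full, put $v_0=v_d$, and define

$$P_iz=z-\frac{\omega(z,v_i)}{\omega(v_{i-1},v_i)}\,v_{i-1}\tag{6}$$

This map induces a symplectic isomorphism from $v_{i-1}^\perp/\mathbb Rv_{i-1}$ to $v_i^\perp/\mathbb Rv_i$. If $L$ contains $v_{i-1}$, then $L\cap v_i^\perp=P_iL$. Identify isotropic subspaces containing $v_d$ with their images in $E=v_d^\perp/\mathbb Rv_d$. By theorem 2, a cycle with nonzero denominators acts on metrics satisfying $Vy_d=e_d$ as

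$$L(V)\mapsto\Phi L(V),\qquad \Phi=P_d\cdots P_1:E\to E$$

The space $W^\perp$ embeds in $E$. Let $E^+$, $E^-$, and $E^0$ be the real spectral subspaces of $\Phi$ for $|\lambda|>1$, $|\lambda|<1$, and $\lambda=1$. As for every symplectic map, $E^+$ and $E^-$ are isotropic and of equal dimension, and $E^0$ is symplectic and $\omega$-orthogonal to both.

**Theorem 3:** Let $K$ be full.

(a) The fixed space of $\Phi$ is $W^\perp$. A number $\lambda\ne0,1$ is an eigenvalue if and only if $\Delta_K(\lambda)=0$.

(b) Let $K$ be admissible. Then $E=E^+\oplus E^-\oplus E^0$, and $E^\pm$ have dimension $m-1$ and are represented by vectors of $W$. For even $d$, $E^0=W^\perp$. For odd $d$, $\ker K$ is a line $\mathbb R\kappa$ with $\kappa^TN\kappa\neq0$, and

$$\Phi z=z+\gamma\,\omega(k,z)k\quad(z\in E^0),\qquad k=(\kappa,Y\kappa),\qquad\gamma=1/(\kappa^TN\kappa)\tag{7}$$

**Proof:** Each element of $E$ has a unique representative $z\in\{v_1,v_d\}^\perp$. The maps $P_2,\dots,P_d$ add to it multiples $a_1v_1,\dots,a_{d-1}v_{d-1}$, determined by $\omega(v_i,z+\sum_{j<i}a_jv_j)=0$. Thus

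$$\Phi z=z+\sum_ja_jv_j,\qquad \omega(v_i,z)=(N^Ta)_i\quad(i=1,\dots,d)\tag{8}$$

where $a_d$ is immaterial. Hence $z$ is fixed exactly when $z\in W^\perp$, and the range of $\Phi-I$ is represented in $W$.

A complex eigenvector for $\lambda\ne1$ therefore has the form $z=\sum b_jv_j$ with $a=(\lambda-1)b$, and equation (8) becomes $Nb=\lambda N^Tb$. Conversely, let $b\ne0$ solve this equation with $\lambda\neq0$. Its first and last rows show that $z=\sum b_jv_j$ lies in $\{v_1,v_d\}^\perp$, and equation (8) shows that $z$ is an eigenvector. This proves (a).

In (b), the decomposition follows from (a), and $E^\pm$ lie in the range of $\Phi-I$. Let $F$ be the part of $E^0$ represented in $W$. It contains $(\Phi-I)E^0$. On $F$ the map $\Phi-I$ is nilpotent, with kernel $W\cap W^\perp=\{(b,Yb):Kb=0\}$. For even $d$ this kernel is zero, so $F=0$ and $E^0=W^\perp$.

For odd $d$, $\Delta_K'(1)=-\operatorname{tr}(\operatorname{adj}K\cdot N^T)\neq0$. Hence $\ker K$ is a line $\mathbb R\kappa$, the adjugate is a multiple of $\kappa\kappa^T$, and $\kappa^TN\kappa\neq0$. A vector $z=\sum b_jv_j$ with $\Phi z=z+k$ would satisfy $Kb=N^T\kappa$, and multiplication by $\kappa^T$ shows this to be impossible. Thus $F=\mathbb Rk$. For $z\in E^0$ one may then take $a=\theta\kappa$ in equation (8), which gives $\omega(k,z)=\theta\kappa^TN\kappa$. This proves equation (7) and shows that $W^\perp$ is a hyperplane of $E^0$. In both cases the dimensions of $E^\pm$ follow from $\dim E=2d-2$. ∎

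For even $d$, put $\kappa=0$, $k=0$, and $\gamma=1$. For all $d$ write

$$\rho=\rho_\kappa,\qquad u=-\gamma\,(Y\kappa)^T\rho$$

**Corollary:** Let $K$ be admissible, $Vy_d=e_d$, $L(V)\supset E^+$, and $u\ne-1$. A cycle with nonzero denominators replaces $V$ by

$$V+\frac{\gamma\rho\rho^T}{1+u}\tag{9}$$

**Proof:** In $E$, the Lagrangian $L(V)$ is the sum of $E^+$ and a subspace of $E^0$. Hence $\Phi L(V)$ is its image under $z\mapsto z+\gamma\omega(k,z)k$. This map sends $(Vb,b)$ to $(Vb,b)-\gamma(\rho^Tb)(\kappa,Y\kappa)$, which lies on the graph of the matrix (9). ∎

Suppose that $K$ is admissible and the quantities (4) are defined. A *rest metric* at $x$ is a symmetric matrix $V_*$ with three properties:

(a) $V_*y_d=e_d$, $\rho_s=\rho=0$, and $L(V_*)\supset E^+$.

(b) The corrections at $x$, started from $V_*$, have nonzero denominators and return $V_*$.

(c) The metric $V_1$ obtained after the first of these corrections is positive definite.

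**Theorem 4:** Let $\Gamma$ be a compact set on which $\Omega$ is admissible and $g^TA^{-1}\Omega e_d\ne0$. For all small $|h|$ there is a rest metric at each point of $\Gamma$. Its intermediate metrics $V_1,\dots,V_{d-1}$ are $A^{-1}+O(h)$.

**Proof:** By equations (2) and (4), uniformly on $\Gamma$,

$$ht\to t_0=-\frac{g^TA^{-1}g}{g^TA^{-1}\Omega e_d}\neq0,\qquad \tau\to\tau_0=A^{-1}(g+t_0\Omega e_d),\qquad s/t\to e_d\tag{10}$$

By compactness it is enough to treat $(x,h)$ near $(\hat x,0)$ for one $\hat x\in\Gamma$. Write $\hat\Omega=\Omega(\hat x)$.

The subspace $P_i\cdots P_1E^++\mathbb Rv_i$ has the form $\{(b,Yb):b\in U_i\}$. Here $U_i$ is $K$-isotropic, has dimension $m$, and contains $e_i$. It meets $\ker K$ trivially because the maps (6) fix $W^\perp$ and $E^+\cap W^\perp=0$. The subspace $U_i$ depends only on the admissible matrix $K/h$, and does so continuously. It therefore tends to a subspace $\hat U_i$ with the same properties relative to $\hat\Omega$.

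In the symplectic space $\mathbb R^d/\ker\hat\Omega$, the images of the $\hat U_i$ are Lagrangian. For $i<d$ they do not contain $e_d$, since $\hat\Omega_{id}\ne0$. Hence some Lagrangian through $e_d$ is complementary to all $d-1$ of them. To obtain it, choose a common Lagrangian complement to their reductions in $e_d^\perp/\mathbb Re_d$, with $\perp$ referring here to $\hat\Omega$. Its preimage $\hat U$ satisfies $\hat U\oplus\hat U_i=\mathbb R^d$ for $i<d$.

The matrices $K/h$ and $\hat\Omega$ have the same rank. The Gram-Schmidt process for skew forms, started at $s/t$, therefore gives a $K$-isotropic subspace $U$ that contains $s$ and $\ker K$ and tends to $\hat U$. Put

$$L_i=\{(b+a,\ Yb+Y^Ta):b\in U_i,\ a\in U\}\qquad(i=1,\dots,d)$$

These subspaces are isotropic and have dimension $d$. With $L_0=L_d$, equation (6) and $\Phi E^+=E^+$ give $R_iL_{i-1}=L_i$. For $i<d$ the projections of $\mathbb R^d=U_i\oplus U$ stay bounded, so $Yb+Y^Ta=(A+O(h))(b+a)$. Thus $L_i=L(V_i)$ with $V_i=A^{-1}+O(h)$, which is positive definite.

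For the last correction, $V_{d-1}w=s$ and $ty_d=w-g$ give $tr_d=\tau-V_{d-1}g$. By equation (5),

$$t^2r_d^Ty_d=(\tau-V_{d-1}g)^T(w-g)=g^TV_{d-1}g>0\tag{11}$$

Hence $L_d$ is a graph $L(V_*)$, and property (a) holds by construction. No residual vanishes, because $v_{i-1}\in L_{i-1}$ and $\omega(v_{i-1},v_i)\ne0$. Theorem 2 now shows that no denominator vanishes. ∎

The metric is thus accurate to $O(h)$ after each of the first $d-1$ corrections, and is spoiled by the last one. By equation (11), the last normalized denominator is $O(h)$. This is why the estimates of references 7 and 8 do not exclude rest metrics.

## NONCONVERGENCE RESULTS

At a point where $\tau\ne0$ define

$$\mu=-1-\frac{t\,(2\tau+te_d)^TD_\tau y_d}{\tau^TA\tau},\qquad \beta=\frac{s^T(D_\tau Y)\kappa}{\tau^TA\tau}\tag{12}$$

Let $\lambda_0<1$ be the spectral radius of $\Phi^{-1}$ on $E^+$, with $\lambda_0=0$ if $E^+=0$.

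**Theorem 5:** Suppose that at $x_0$ there is a rest metric $V_*$, that $\tau\neq0$ and $\lambda_0<\mu<1$, and that $\beta\ne0$ if $d$ is odd. Then $x_0$ is a trap. If $\gamma>0$, the runs can be chosen so that every search direction is a descent direction.

**Proof:** After step 2 the state $(x^n,V^{(n)})$ lies on the manifold $M=\{(x,V):Vy_d(x)=e_d\}$. Let $G$ send a state to the next one, and let $G_0$ be the same map with the line search omitted. Since $\Phi$ is invertible, $G_0$ is a local diffeomorphism of $M$ fixing $Z_*=(x_0,V_*)$. Choose $\kappa$ smoothly in $x$. In this proof $h$ is fixed, and $O$ and $o(1)$ refer to the limit $(x,V)\to Z_*$.

*Effect of the line search.* For all symmetric $V$ define $q=w^T\rho_s$ and $\ell=w^T\rho$. On $M$ one has $y_d^T\rho_a=0$ for every $a$, and $\rho_s=Vg-\tau$. Hence $q=g^TVg$ and $\ell=g^T\rho$ on $M$. The line search displaces $x$ by

$$-q\left[\frac{\tau}{\tau^TA\tau}+o(1)\right]\tag{13}$$

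By theorem 1, the corrections at $x$ change $q$ and $\ell$ by $O(|\rho_s|^2+|\rho|^2)$, whether or not $(x,V)\in M$. So $q\circ G_0-q$ and $\ell\circ G_0-\ell$ have zero differential at $Z_*$. For the same reason, the first-order effect of the displacement (13) is found by differentiating $q$ and $\ell$ in $x$ with $V=V_*$ held fixed.

Write a dot for $D_\tau$. From $V_*w=s$ one gets $\dot q=s^T\dot w-w^T\dot s$. Substitute equation (4) and use the first two identities of equation (5), together with their derivatives. The terms in $\dot t$ cancel, and

$$\dot q=2\tau^T\dot g+2t\,\tau^T\dot y_d+t^2e_d^T\dot y_d=(1-\mu)\,\tau^TA\tau\tag{14}$$

Since $Y^T\kappa=Y\kappa$ identically in $x$,

$$\dot\ell=s^T(\dot Y\kappa+Y\dot\kappa)-s^TY\dot\kappa=\beta\,\tau^TA\tau\tag{15}$$

*The contracting variables.* Let $M^+\subset M$ be the submanifold where $L(V)\supset E^+$. Fix $\lambda\in(\lambda_0,\mu)$. Give $E$ a Euclidean norm, smooth in $x$, such that at $x_0$ the spaces $E^+$ and $E^0$ are orthogonal and $\Phi^{-1}$ has norm less than $\lambda$ on $E^+$. Define

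$$\eta=\max\{|\omega(e,z)|:\ e\in E^+,\ z\in L(V)/\mathbb Rv_d,\ |e|\le1,\ |z|\le1\}$$

This function is Lipschitz. It is comparable to the distance from $M^+$, because $\omega(e,(Vb',b'))=(a-Vb)^Tb'$ for $e=(a,b)$, and $M^+$ is cut out by the affine conditions $Vb=a$, which have constant rank.

The Lagrangian $L(V_*)$ contains $E^+$ and $k$, so it lies in $E^+\oplus W^\perp$. There $\Phi^{-1}$ has norm at most 1. The identity $\omega(e,z)=\omega(\Phi^{-1}e,\Phi^{-1}z)$ now gives $\eta\circ G_0\le\lambda\eta$ near $Z_*$.

*The recurrences.* On $M^+$ the map $G_0$ is given by equation (9). It divides $\rho$, $u$, and $\ell$ by $1+u$, and it adds $\gamma\ell^2/(1+u)$ to $q$. A smooth function that vanishes on $M^+$ is $O(\eta)$, and is $o(1)\eta$ if its differential at $Z_*$ is zero.

Put $Q=q\operatorname{sign}\gamma$. For odd $d$, choose the sign of $\kappa$ so that $\beta\gamma>0$. With primes denoting values after $G$, the preceding facts and equations (13) to (15) give

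$$\begin{aligned}
\eta'&\le\lambda\eta+C_0|Q|\\
Q'&=(\mu+o(1))Q+(|\gamma|+o(1))\ell^2+o(1)\eta\\
\ell'&=\frac{\ell}{1+u}-(|\beta|+o(1))Q+o(1)\eta\\
(u',\rho')&=\frac{(u,\rho)}{1+u}+O(|Q|+\eta)\\
(x',V')&=(x,V)+O(|\rho|^2+|Q|+\eta)
\end{aligned}\tag{16}$$

Fix $C_1>C_0/(\mu-\lambda)$. By the first two lines, the inequalities

$$Q>0,\qquad \eta<C_1Q\tag{17}$$

are preserved in a small neighborhood of $Z_*$. Under them every term $o(1)\eta$ is $o(1)Q$.

*Even dimension.* Here $\rho$, $u$, and $\ell$ vanish identically, so $Q'\le\frac12(1+\mu)Q$. As long as the run stays in the neighborhood, its total displacement is at most a constant times the initial $Q$. A state that satisfies (17) and is close enough to $Z_*$ therefore never leaves, and its run converges.

*Odd dimension.* Fix $C_2>|\gamma|/(1-\mu)$, then a small $\delta>0$, and then a small neighborhood. Add to (17) the conditions

$$0<\ell<\delta u,\qquad Q<C_2\ell^2\tag{18}$$

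Since $Q<C_2\delta^2u^2$, equations (16) give

$$0<u'\le u-\tfrac12u^2,\qquad \ell'=(1+o(1))\ell,\qquad Q'\le(\mu C_2+|\gamma|+o(1))\ell^2<C_2\ell'^2$$

They also give, for a constant $C$,

$$\frac{\ell'}{u'}-\frac\ell u\le-\frac{|\beta|}2\,\frac Q{u'},\qquad \left|\frac{\rho'}{u'}-\frac\rho u\right|\le C\left(1+\frac{|\rho|}u\right)\frac Q{u'}\tag{19}$$

Thus (18) is preserved. While the run stays in the neighborhood, the sum of the $u^2$ is at most twice the initial $u$. The first inequality in (19) gives $\sum Q/u'\le2\delta/|\beta|$. By the second, $1+|\rho|/u$ grows by at most a fixed factor. If initially $|\rho|<C_3u$, for any fixed $C_3$, the total displacement is therefore at most a constant times the initial $u$. Again, states close enough to $Z_*$ never leave, and their runs converge.

In both cases the limit is as near $Z_*$ as desired. Since $q\ne0$ throughout, $J$ decreases strictly. If $\gamma>0$, then $q>0$ and every direction is a descent direction.

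*Existence of such states.* The conditions imposed define an open subset of $M$. To see that it accumulates at $Z_*$, take $x=x_0$ and $V=V_*+S$, where the symmetric matrix $S$ annihilates $y_d$ and the second components of vectors representing $E^+$. Then $\eta=0$ and, with $f=Y\kappa$,

$$q=w^TSw,\qquad \ell=w^TSf,\qquad u=-\gamma f^TSf,\qquad\rho=Sf$$

Because $Ks\ne0$, the vectors $v_d$, $(s,w)$, a basis of $E^+$, and $k$ (for odd $d$) are linearly independent. They lie in the graph $L(V_*)$, so their second components are also independent. Hence $q$, and for odd $d$ also $\ell$ and $u$, can be prescribed freely, with $S$ linear in them. For small $\varepsilon>0$, take $Q=\varepsilon$ if $d$ is even, and $(u,\ell,Q)=(\varepsilon,\delta\varepsilon/2,\varepsilon^3)$ if $d$ is odd. All the conditions hold, with $C_3$ independent of $\varepsilon$.

*Positive definite initial data.* Let $Z$ be one of these states and put $(x,V)=G_0^{-1}(Z)$. Correction 1 at $x$ turns $V$ into a matrix $\bar V_1$ close to $V_1$, and so positive definite. Choose $a$ with $a^Ty_1\ne0$, and put $x^1=x$ and $V^{(0)}=\bar V_1+aa^T$. Correction 1 applied to $V^{(0)}$ has denominator $(a^Ty_1)^2$ and returns $\bar V_1$. Hence $(x^1,V^{(1)})=Z$. By continuity, all nearby initial data lead into the same open set of states. ∎

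**Theorem 6:** Let $\Gamma$ be a compact connected set on which $\Omega$ is admissible, $g^TA^{-1}\Omega e_d\ne0$, and $\tau_0\ne0$. If $d$ is odd, assume also that $J'''[\tau_0,e_d,\kappa_0]\ne0$ on $\Gamma$, where $\kappa_0$ is a unit vector in $\ker\Omega$. If $J'''[\tau_0,e_d,e_d]$ takes both signs on $\Gamma$, then $\Gamma$ contains a trap for every sufficiently small $|h|$.

**Proof:** Theorem 4 supplies rest metrics. By equations (2), (10), and (12), with $|\kappa|=1$ for odd $d$, uniformly on $\Gamma$,

$$h^2\mu\to-\frac{t_0^2\,J'''[\tau_0,e_d,e_d]}{\tau_0^TA\tau_0},\qquad |h\beta|\to\frac{|t_0\,J'''[\tau_0,e_d,\kappa_0]|}{\tau_0^TA\tau_0}\quad(d\text{ odd})$$

For small $|h|$, the continuous function $\mu$ therefore takes values below 0 and above 1 on $\Gamma$. At some point it lies strictly between $\max_\Gamma\lambda_0$ and 1, and theorem 5 applies there. ∎

For odd $d$, the quantity $\kappa^TN\kappa/h$ has a nonzero limit of constant sign on $\Gamma$. The runs can therefore be taken to use only descent directions for one sign of $h$ if $d$ is odd, and for both signs if $d$ is even.

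The main result is that the sign change in theorem 6 is generically present.

**Theorem 7:** Let $d\ge2$ and let $J$ be generic. There is a nonempty open set $\mathcal C\subset(0,\infty)^d$ with the following property. For each $c\in\mathcal C$ and each sufficiently small $\varepsilon>0$, there is $h_0>0$ such that the level set $J=J(\tilde x)+\varepsilon$ contains a trap for the probes $hc_ie_i$ whenever $0<|h|<h_0$.

The set $\mathcal C$ contains $(1,\dots,1)$ if $\Omega(\tilde x)$ is admissible. This is so for all generic $J$ when $d\le3$, and for a nonempty open set of third derivatives in every dimension.

**Proof:** In this proof $A$, $\Omega$, $\kappa_0$, and $T=J'''$ are evaluated at $\tilde x$. First let $c=(1,\dots,1)$. Write $T_d$ for the matrix $(T_{ijd})$, and put $a=T_de_d$ and $\xi=\Omega e_d$. Assume that

$$\Omega\text{ is admissible},\qquad T_{ddd}\ne0,\qquad \det T_d\ne0,\qquad a^TA^{-1}\xi\ne0\tag{20}$$

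The nonzero vector $\xi$ is not parallel to $a$, since $\xi_d=0\ne a_d$. For odd $d$, neither is $T_d\kappa_0$, since $\kappa_0$ is not parallel to $e_d$. Choose $\hat z$ orthogonal to $a$ with $\xi^T\hat z\ne0$ and, for odd $d$, $\hat z^TT_d\kappa_0\ne0$. By the last condition in (20), $\hat z$ is not parallel to $A^{-1}\xi$.

Let $z$ run over a short segment through $\hat z$ in the direction $a$. Then $a^Tz$ takes both signs, while the other properties of $\hat z$ persist. Put

$$v=z-\frac{z^TAz}{\xi^Tz}\,A^{-1}\xi$$

Then $z^TAv=0$, and $\xi^Tv\ne0$ by the strict Cauchy-Schwarz inequality. In equation (10), $\tau_0$ is the unique vector of $A^{-1}g+\mathbb RA^{-1}\xi$ orthogonal to $g$. For $g=Av$ that vector is $z$. Consequently, at $x=\tilde x+\theta v$ with $\theta\downarrow0$,

$$g=\theta Av+O(\theta^2),\qquad\tau_0=\theta z+O(\theta^2),\qquad J'''[\tau_0,e_d,e_d]=\theta\,a^Tz+O(\theta^2)$$

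uniformly on the segment. These rays meet each sufficiently low level set in a compact connected set satisfying every hypothesis of theorem 6. Thus (20) implies the assertion about traps.

For general $c$, rescaling the variables replaces $A_{ij}$ by $c_ic_jA_{ij}$ and $T_{ijk}$ by $c_ic_jc_kT_{ijk}$. Let $\mathcal C$ be the open set of $c$ for which the rescaled derivatives satisfy (20). Apart from the location of the zeros of $\Delta_\Omega$, condition (20) says that a polynomial $\Pi(A,T,c)$ is nonzero, after $A^{-1}$ is replaced by its adjugate. None of the factors of $\Pi$ vanishes identically at $c=(1,\dots,1)$. For generic $J$, therefore, $\Pi\ne0$ at that point and on a dense open set of $c$. By equation (3), this completes the proof for $d\le3$.

In general, the rescaled $\Omega$ is diagonally congruent to the matrix with entries $c_jT_{ijj}-c_iT_{iij}$. Set the first $d-m$ of the $c_i$ equal to 1 and the others equal to 0. The polynomial $\Delta$ of this matrix is

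$$\det\begin{pmatrix}N_1-\lambda N_1^T&-B\\ \lambda B^T&0\end{pmatrix}=\begin{cases}\lambda^m(\det B)^2&(d\text{ even})\\ \lambda^m(1-\lambda)\,b^TN_1b&(d\text{ odd})\end{cases}$$

Here $N_1$ is strictly upper triangular with entries $T_{ijj}-T_{iij}$ for $i<j\le d-m$, the matrix $B$ has entries $T_{iij}$ for $i\le d-m<j$, and $b$ is the vector of signed maximal minors of $B$. The entries of $N_1$ and $B$ are independent linear forms in $T$, so the coefficient $\det B$ or $b^TN_1b$ is generically nonzero. The condition on the zeros then holds for all nearby $c$, and $\mathcal C$ is nonempty.

In particular, admissible matrices exist in every dimension. Since $\Omega$ ranges over all skew matrices as $T$ varies, the last assertion follows. ∎

On all these runs the limiting metric satisfies $g^TVg=0$ at a point where $g\neq0$. Hence

$$\|V-A^{-1}\|\ge1/\|A\|$$

at the limit, however small $h$ is. The metrics are not uniformly positive definite, and the conjecture of reference 1 fails on open sets of initial data. In the plane, the customary starting metric can be kept.

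**Corollary:** Let $d=2$, let $J$ be generic, and let $|h|$ be small. There is $\theta>0$ such that the algorithm applied to $\theta J$ with $V^{(0)}=I$ converges to nonstationary points from a nonempty open set of starting points.

**Proof:** Take $x_0$ from theorem 7, close to $\tilde x$. For $d=2$ one has $\eta=\ell=0$ and $\rho=0$. Equations (16) then show that every state close enough to $Z_*$ converges near $Z_*$.

Generically $A(\tilde x)$ has distinct eigenvalues, and so does $V_1$. Choose a unit eigenvector $a$ of $V_1$ with $a^Ty_1\ne0$. Let $\theta'$ be its eigenvalue and $\theta$ the other one. Correction 1 sends $\theta I=V_1+(\theta-\theta')aa^T$ to $V_1$. Thus the initial data $(x^1,\theta I)$, with $x^1$ near $x_0$, lead to states near $Z_*$. Multiplying $J$ by $\theta$ and dividing the metrics by $\theta$ leaves the iterates unchanged. ∎

It remains to consider zeros of $\Delta_K$ on the unit circle.

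**Theorem 8:** Suppose that at $\bar x$ the matrix $K$ is full and $\Delta_K$ has exactly $d-2$ distinct nonzero zeros. Let $e^{\pm i\theta_1},\dots,e^{\pm i\theta_\nu}$, with $0<\theta_j<\pi$, be its nonreal zeros on the unit circle, and suppose $\nu\ge1$. Then $V^{(n)}$ converges on no regular run with $x^n\to\bar x$. If $\pi,\theta_1,\dots,\theta_\nu$ are linearly independent over the rationals, then $V^{(n)}$ is unbounded on every such run.

**Proof:** The eigenvalue 1 of $\Phi$ has multiplicity at least $d$. If $\Delta_K(1)=0$, the multiplicity is at least $d+1$, because $\omega$ is then degenerate on $W^\perp$. By theorem 3(a), all other eigenvalues are therefore simple. None equals $-1$, which would have even multiplicity. Thus $E$ is the $\omega$-orthogonal sum of $E^+\oplus E^-$, $E^0$, and $\nu$ planes on which $\Phi$ is conjugate to a rotation.

Suppose that the metrics are bounded. The limit points of $L(V^{(n)})$ form a nonempty compact subset $\mathcal K$ of the affine space of graphs with $Vy_d(\bar x)=e_d$. For large $n$, cycle $n$ is described by the maps (6), with $v_0=v_d(x^{n-1})$ and the other $v_i$ evaluated at $x^n$. Passing to the limit gives $\Phi\mathcal K\subset\mathcal K$. An invariant Lagrangian would meet each rotation plane in an invariant line, and there is none. So $\mathcal K$ is not a point, which proves the first assertion.

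For the second, use the real Jordan decomposition $\Phi=\Phi_e\Phi_p$. The factors commute and are symplectic, $\Phi_e$ is semisimple with unimodular eigenvalues, and $\Phi_p$ has positive eigenvalues. Let $L\in\mathcal K$. The Jordan form of $\Phi_p$ on Plücker coordinates shows that $\Phi_p^nL$ tends to a Lagrangian $L_\infty$. Hence $\mathcal K$ contains the orbit of $L_\infty$ under the compact group generated by $\Phi_e$.

By Kronecker's theorem, the identity component of this group, which is a torus, maps onto the group of all rotations of the $\nu$ planes. It therefore contains a loop that turns the first plane a nonzero number of times and fixes the other planes. The loop fixes $E^0$ and preserves $E^+$. Apply it to a Lagrangian formed from $E^+$, a Lagrangian of $E^0$, and one line in each plane. The resulting loop has nonzero Maslov index and so is not contractible (ref. 13, ch. 2). The Lagrangian Grassmannian is connected, so the loop through $L_\infty$ is not contractible either. But that loop lies in $\mathcal K$, and hence in an affine space. This is a contradiction. ∎

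**Corollary:** For generic $J$ and equal probes, at least one of the following holds.

(a) Each sufficiently low level set contains a trap for all small $|h|$.

(b) For all small $|h|$, no regular run tending to $\tilde x$ has convergent metrics.

Case (a) holds if $d\le3$. For every $d\ge4$, each case holds for a nonempty open set of second and third derivatives.

**Proof:** The skew matrix with all entries above the diagonal equal to 1 has

$$\Delta(\lambda)=\frac{\lambda^d+(-1)^d\lambda}{1+\lambda}$$

This has $d-2$ distinct unimodular zeros, some of them nonreal if $d\ge4$. Every $\Delta_K$ vanishes at 0 and has degree at most $d-1$. For generic $J$, therefore, $\Omega(\tilde x)$ is full and its polynomial has $d-2$ simple nonzero zeros.

As in the preceding proof, $-1$ is not among them. For even $d$, neither is 1, because a singular skew matrix of even order has zero adjugate, which would make the zero multiple. So either $\Omega(\tilde x)$ is admissible and theorem 7 applies, or there is a simple nonreal zero on the unit circle. The nonzero zeros are symmetric under $\lambda\mapsto1/\bar\lambda$, so such a zero stays on the circle under small skew perturbations. Theorem 8 then applies to $K(\tilde x)$ for small $|h|$. The example and theorem 7 supply the two open sets. ∎

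## EXAMPLE PROBLEM

Reference 1 tests the algorithm with $h=10^{-4}$ on Rosenbrock's function in the form

$$J=(x_1^2-x_2)^2+0.01\,(x_1-1)^2$$

This function is not globally convex. However, the proof of theorem 5 is local, and it applies wherever $A$ is positive definite if step 3 takes the nearest minimizer on the line.

At $x_0=(0,\ 6\times10^{-4})$ one has $g=(-0.02,\ 0.0012)$ and $A=\operatorname{diag}(0.0176,\ 2)$, and

$$Y=\begin{pmatrix}0.0176+4h^2&0\\-2h&2\end{pmatrix},\qquad \tau=(3.6\times10^{-5},\ 6\times10^{-4}),\qquad t\approx100.003$$

The planes spanned by $(s,w)$ with $v_1$ and with $v_2$ are the graphs of $V_1$ and $V_*$, where

$$V_1^{-1}\approx\begin{pmatrix}0.0176&-0.0002\\-0.0002&2\end{pmatrix},\qquad V_*=\begin{pmatrix}-0.0018&0\\0&0.5\end{pmatrix}$$

Thus $V_*$ is a rest metric. Since $y_2=(-4x_1,2)$ at every point, equation (12) gives

$$\mu=-1+\frac{8t\tau_1^2}{\tau^TA\tau}\approx0.44$$

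Hence $x_0$ is a trap. The runs of theorem 5 take descent steps whose lengths shrink by a factor of about 0.44 per cycle, while $J$ tends to about 0.01 instead of 0. The two normalized denominators $|r_i^Ty_i|/(|r_i||y_i|)$ stay near 1 and $10^{-4}$. A rule that skips corrections below a threshold such as $10^{-8}$ would never act.

## CONCLUDING REMARKS

With as many probes as variables, an asymmetry of order $h$ in the gradient differences lets the PVM algorithm carry an error of order one in its metric from cycle to cycle. For generic strongly convex functions this produces attracting nonstationary points, with equal probes in two and three variables and with suitable probe ratios in all dimensions. Neither a descent test nor a sufficiently small threshold on the denominators need detect the failure. A test for positive definiteness would detect it, since the limiting metrics are indefinite. Symmetrizing $Y$ before step 2 removes the cause, for a cycle with nonzero denominators then returns the inverse of the symmetrized matrix.

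No lower bound has been proved for the size of the open sets of initial data. They may be very small, which would agree with the good numerical results of reference 1. It also remains open whether the iterates can have nonstationary limits from an open set of initial data in the situation of theorem 8, and what happens with fewer probes per cycle than variables.
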